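# Tree-BiAdam: Near-Optimal Dimension-Free Variance Reduction for Adaptive Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** VR-BiAdam combines two ways of speeding up stochastic bilevel optimization: adaptive learning rates and variance reduction. The first pays off when the outer variable is measured in the $\ell_\infty$ or spectral norm, while the $\epsilon^{-3}$ rate of the second relies on a Euclidean norm. We determine how far the two can be combined without paying for the dimension.

The outer problem is unconstrained and possibly nonconvex, the inner problem is strongly convex, and the stochastic derivatives are mean-square Lipschitz with the outer variable measured in $\ell_\infty$. Suppose the $L^r$ norms of the coordinates of the outer noise have a bounded sum, where $2\le r<\infty$. Then the dimension-free complexity of reaching $\mathbb E\|\nabla F\|_1\le\epsilon$ is
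$$\Theta\big(\epsilon^{-3-1/(r-1)}\big).$$
Under coordinate-wise bounded variance, therefore, no method beats $\epsilon^{-4}$, even if every sample is smooth and may be reused. Under coordinate-wise bounded noise the complexity is $\tilde\Theta(\epsilon^{-3})$. The upper bounds are attained by a single-loop mini-batch method that corrects its gradient estimate over dyadic distances. We obtain the corresponding law for all $\ell_p$ and Schatten-$p$ norms with $p\ge2$. Both bounds also hold for single-level problems.

## 1 Introduction

Bilevel optimization describes learning tasks in which one training problem is nested inside another, such as hyper-parameter tuning, data cleaning and representation learning. We study the stochastic problem
$$
\begin{aligned}
\min_{x\in\mathbb X}\ & F(x):=\mathbb E_\xi\big[f(x,y^*(x);\xi)\big] &&\text{(Outer)}\\
\text{s.t. }& y^*(x)=\arg\min_{y\in\mathbb R^n}\mathbb E_\zeta\big[g(x,y;\zeta)\big], &&\text{(Inner)}
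\end{aligned}\tag{1}
$$
where $F$ may be nonconvex and the inner objective is strongly convex in $y$.

Huang, Li and Gao [1] introduced adaptive learning rates for (1). Their BiAdam needs $\tilde O(\epsilon^{-4})$ samples. Their VR-BiAdam adds the STORM estimator [2] and needs $\tilde O(\epsilon^{-3})$. The analysis is Euclidean, and the adaptive matrix enters it only as a loss, through its condition number.

Later work on single-level problems identified where such a matrix is a gain. Coordinate-wise methods have $\epsilon^{-4}$ rates with no explicit dimension factor when steps are measured in $\ell_\infty$ and gradients in $\ell_1$ [3]–[6]. In this geometry it is natural to bound the gradient noise $N\in\mathbb R^d$ coordinate by coordinate:
$$\sum_{i=1}^d\big(\mathbb E|N_i|^r\big)^{1/r}\le\sigma .\tag{2}$$
The usual choice is $r=2$. The two applications tested in [1] suggest two different regimes.

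**Dense noise.** In hyper-representation learning, all samples share the same outer parameters. It is then reasonable to model each $N_i$ as bounded or sub-Gaussian, which corresponds to large $r$.

**Sparse noise.** In data hyper-cleaning, a training sample touches only its own weight. Each $N_i$ is large only rarely, so the left side of (2) grows quickly with $r$.

Euclidean theory assigns the exponent 3 to both regimes. This leaves the following question open.

> **Can variance reduction be added to adaptive learning rates without losing their independence of the dimension?**

**Table 1.** Sample complexity in $\epsilon$, with the other problem constants fixed. Those constants are measured in the geometry of the row, and their definitions differ between papers.

| Method | Problem | Step norm | Noise | Complexity |
|---|---|---|---|---|
| BiAdam [1] | bilevel | $\ell_2$ | variance | $\tilde O(\epsilon^{-4})$ |
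| VR-BiAdam [1], and [7], [8] | bilevel | $\ell_2$ | variance | $\tilde O(\epsilon^{-3})$ |
| signSGD, Adam, AdaGrad [3]–[6] | single-level | $\ell_\infty$ | $r=2$ | $\tilde O(\epsilon^{-4})$ |
| SSVR [9] | single-level | $\ell_\infty$, Euclidean constants | variance | $O(d^{3/2}\epsilon^{-3})$ |
| This paper | both | $\ell_\infty$, spectral | $1<r<\infty$ | $\Theta(\epsilon^{-3-1/(r-1)})$ |
| This paper | both | $\ell_\infty$, spectral | $r=\infty$ | $\tilde\Theta(\epsilon^{-3})$ |
| This paper | both | $\ell_p$, Schatten-$p$, $p\ge2$ | $r=2$ | $\Theta(\epsilon^{-4+2/p})$ |

The answer depends on $r$, and we determine it. Our **contributions**, under the assumptions of Section 3.2, are as follows.

1) We propose Tree-BiAdam, a single-loop method that evaluates each sample at no more than two points. Under (2) it has a dimension-free rate better than $\epsilon^{-4}$ for every $r>2$, and the rate $\tilde O(\epsilon^{-3})$ for $r=\infty$.

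2) We prove a matching lower bound for all randomized algorithms, in a dimension polynomial in $1/\epsilon$. At $r=2$ it shows that variance reduction gives no worst-case gain in the $\ell_\infty$ geometry.

3) We prove a general law for the $\ell_p$ and Schatten-$p$ norms with $p\ge2$. Let $q$ and $r'$ be the exponents conjugate to $p$ and $r$. For $q\le r\le p$, $r>1$ and small $\epsilon$, the dimension-free single-level complexity is
$$\frac{\Delta L}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{r'/q},$$
where $\Delta$ is the initial gap and $L$ is the mean-square smoothness constant. This is exact up to constants, except for a $\log^3$ gap when $r=p>2$. Problem (1) has the same order in $\epsilon$.

4) We show that, even with bounded noise, the STORM recursion with constant parameters needs polynomially more samples than our estimator to track a gradient in $\ell_1$.

## 2 Related Works

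### 2.1 Bilevel Optimization Methods

The non-asymptotic analysis of (1) began with [10]. The Euclidean rate $\tilde O(\epsilon^{-3})$ appears in [1], [7], [8]. We track the solution of the hypergradient's linear system with an auxiliary variable, as in [11], instead of using a Neumann series. Adam-type and Muon-type bilevel methods are studied in [12] and [13].

### 2.2 Adaptive Gradient Methods

Condition (2) with $r=2$ is used for signSGD in [3] and for Adam and AdaGrad in [4], [5]. Its matrix form is the adaptive variance of [6]; see also [14]. Variance-reduced sign and Muon methods [9], [15] reach the exponent 3 through Euclidean estimates, at the price of norm-equivalence factors. We know of no earlier dimension-free rate below $\epsilon^{-4}$ when the samples are smooth only in the $\ell_\infty$ or spectral norm.

### 2.3 Variance Reduction and Lower Bounds

SPIDER [16] and STORM [2] compare a sample at consecutive iterates. Estimators with nested reference points [17] or a binary tree [18] are also known, and balancing samples across levels is the idea of multilevel Monte Carlo [19]. We use this structure. The new ingredient is an interpolation inequality that gives each level a dimension-free variance.

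Our lower bound builds on the zero-chains of [20], the direct sums of [16], and the idea in [21] of making only the front of the chain random. For $r\le2$, a formula of the same shape as ours arises for Euclidean problems with heavy-tailed noise [22], [23], where the exponents are moment orders of at most two. Our main range is $r\ge2$.

## 3 Preliminaries

### 3.1 Notations

$\mathbb X$ is a space of block-diagonal matrices with fixed block shapes and the trace inner product. The Schatten norm $\|x\|_s$ is the $\ell_s$ norm of the singular values. With $1\times1$ blocks, $\mathbb X=\mathbb R^d$ and $\|\cdot\|_s$ is the $\ell_s$ norm. With one block, $\|\cdot\|_\infty$ is the spectral norm.

An unlabelled $\|\cdot\|$ is Euclidean, $A^+$ is the pseudo-inverse, and $\mathcal P_{\mathcal C}$ is the Euclidean projection onto $\mathcal C$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout,
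$$2\le p\le\infty,\qquad \tfrac1p+\tfrac1q=1,\qquad q\le r\le p,\quad r>1,\qquad \tfrac1r+\tfrac1{r'}=1 .$$
For $\Sigma\succ0$ with $\operatorname{tr}\Sigma=1$ and $s\ge q$, define
$$\|N\|_{s,\Sigma}=\|\Sigma^{1/s-1/q}N\|_s .$$
Hölder's inequality shows that this norm is nondecreasing in $s$. At $s=q$ it equals $\|N\|_q$.

### 3.2 Assumptions

Write $f(x,y)$ and $g(x,y)$ for the expected objectives.

**Assumption 1.** The functions $f$ and $\nabla_yg$ are continuously differentiable, $\nabla^2_{yy}g\succeq\mu I$, and $F(x_0)-\inf F\le\Delta$. A known closed convex set $\mathcal Y$, possibly $\mathbb R^n$, contains every $y^*(x)$, and $\|\nabla_yf\|\le C_f$ on $\mathbb X\times\mathcal Y$.

Let $\mathcal V=\{v:\|v\|\le C_f/\mu\}$. For $z=(x,y,v)\in\mathbb X\times\mathcal Y\times\mathcal V$ and a sample $\omega=(\xi,\zeta)$, define
$$
\begin{aligned}
G^x(z;\omega)&=\nabla_xf(x,y;\xi)-\nabla^2_{xy}g(x,y;\zeta)v,\\
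G^y(z;\omega)&=\nabla_yg(x,y;\zeta),\\
G^v(z;\omega)&=\nabla^2_{yy}g(x,y;\zeta)v-\nabla_yf(x,y;\xi).
\end{aligned}
$$
Let $G(z)$ be the same triple formed from the expected objectives, and put $|z|=\|x\|_p+\|y\|+\|v\|$.

**Assumption 2.** For some $L\ge\mu$ and all $z,z'$,
$$\mathbb E\|G^x(z;\omega)-G^x(z';\omega)\|_q^2\le L^2|z-z'|^2 .$$
The same bound holds for $G^y$ and $G^v$ in the Euclidean norm.

**Assumption 3.** The triple $G(z;\omega)$ is unbiased for $G(z)$, and $G^y,G^v$ have variance at most $\sigma^2$. For each $z$ there is a $\Sigma\succ0$ of trace one with
$$\mathbb E\|G^x(z;\omega)-G^x(z)\|_{r,\Sigma}^2\le\sigma^2 .$$

Assumption 2 follows from the per-sample Lipschitz conditions of [1, Assumption 3] when $x$ is measured in $\|\cdot\|_p$. In Assumption 3, $\Sigma$ may depend on $z$ and is unknown to the algorithm.

For $p=\infty$ and $r\ge2$, condition (2) implies the bound on $G^x$. To see this, choose positive $\sigma_i\ge\|N_i\|_{L^r}$ summing to $\sigma$, enlarging $\sigma$ slightly if necessary, and take $\Sigma=\operatorname{diag}(\sigma_i/\sigma)$. Then $\mathbb E\|N\|_{r,\Sigma}^r\le\sigma^r$, and for $r=\infty$ we have $\|N\|_{\infty,\Sigma}\le\sigma$ almost surely.

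We set $\kappa=L/\mu$. A *single-level* problem is the case in which $f$ does not depend on $y$, $g=\frac L2\|y\|^2$ and $y_0=v_0=0$. It has $\kappa=1$.

### 3.3 Bilevel Optimization

Let $v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. Then $v^*(x)\in\mathcal V$. The implicit function theorem gives the standard formula [10]
$$\nabla F(x)=G^x\big(x,y^*(x),v^*(x)\big).\tag{3}$$

**Lemma 1.** *Under Assumptions 1–3, $y^*$ is $\kappa$-Lipschitz and $v^*$ is $2\kappa^2$-Lipschitz with respect to $\|\cdot\|_p$. Moreover,*
$$\|\nabla F(x)-\nabla F(x')\|_q\le4\kappa^2L\|x-x'\|_p .$$

## 4 Adaptive Bilevel Optimization Method

### 4.1 Tree-BiAdam Algorithm

To see the idea, take $p=\infty$ and $|N_i|\le\sigma_i$. Let $D$ be the change in one sample's noise over a distance $\ell$. Smoothness bounds $\|D\|_1$, but averaging need not reduce an $\ell_1$ norm in high dimension. It does reduce a weighted Euclidean norm, and
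$$\sum_iD_i^2/\sigma_i\le2\|D\|_1 .$$
So $D$ has a dimension-free variance of order $\ell$, where Euclidean smoothness would give $\ell^2$.

With variance proportional to distance, cutting a correction into many short ones costs more samples and saves no variance. Algorithm 1 therefore reaches each iterate through a few corrections of dyadic lengths.

**Algorithm 1: Tree-BiAdam**

**Input:** $T,J,\eta,\lambda$, batch sizes $B,b_0,\dots,b_{J-1}$, and $z_0\in\mathbb X\times\mathcal Y\times\mathcal V$.

For $t=0,\dots,T-1$:

1. If $2^J$ divides $t$, let $w_t=(w_t^x,w_t^y,w_t^v)$ be the average of $G(z_t;\omega)$ over $\lceil B\rceil$ fresh samples.
2. Otherwise let $2^j$ be the largest power of two dividing $t$. Draw $b_j$ fresh samples and set
$$w_t=w_{t-2^j}+\frac1{b_j}\sum_{i=1}^{b_j}\big[G(z_t;\omega_i)-G(z_{t-2^j};\omega_i)\big].$$
3. Generate an adaptive matrix $A_t$ and set $x_{t+1}=x_t-\eta A_t^+w_t^x$.
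4. With the convention $0/0=0$, set
$$y_{t+1}=\mathcal P_{\mathcal Y}\Big(y_t-\lambda\frac{w_t^y}{\|w_t^y\|}\Big),\qquad v_{t+1}=\mathcal P_{\mathcal V}\Big(v_t-\lambda\frac{w_t^v}{\|w_t^v\|}\Big).$$

**Output:** $\hat x$, drawn uniformly from $x_0,\dots,x_{T-1}$.

At most $J+1$ pairs $(z,w)$ need to be stored. As in [1], the inner learning rates are scalar and the outer one is a matrix. Two choices for the latter are
$$A_t=\|w_t^x\|_q^{q-1}\big(w_t^xw_t^{x\top}\big)^{1-q/2}\qquad(\text{any }p),\tag{4}$$
$$A_t=\big(\tau A_{t-1}^2+w_t^xw_t^{x\top}\big)^{1/2},\quad A_{-1}=0,\quad 0\le\tau<1\qquad(p=\infty).\tag{5}$$
For $p=\infty$, rule (4) gives the sign step or the orthogonalized step of Muon. With $1\times1$ blocks, rule (5) is Adam's second-moment rule applied to $w_t^x$, up to a constant factor.

### 4.2 Choice of Parameters

Fix an error level $0<h\le\sigma$ and put
$$\eta=\frac h{9\kappa^3L},\qquad\lambda=\frac{4h}{9L},\qquad m=\Big(\frac\sigma h\Big)^{r'},\qquad B=\Big(\frac\sigma h\Big)^{\max(2,r')}.\tag{6}$$
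Let $J\ge0$ be the least integer with $2^J\ge B/m^{1/q}$. For $0\le j<J$, put $s_j=2^j/m^{1/p}$ and
$$b_j=\begin{cases}\lceil m\,s_j^{3/2}\rceil,&s_j\le1,\\ \lceil\Lambda^2m\,s_j^{1-2\nu}\rceil,&s_j>1.\end{cases}\tag{7}$$
If $r\le2$, the second case does not occur and we set $\Lambda=1$. If $r>2$, define $\theta$, $\nu$ and $\Lambda$ by
$$\frac12=\frac\theta q+\frac{1-\theta}r,\qquad\nu=\frac14-\frac\theta2,\qquad\Lambda=\max\Big\{1,\sum_{j:\,s_j>1}s_j^{-\nu}\Big\}.$$
In that case $\nu=\frac{1/r-1/p}{4(1/q-1/r)}\ge0$ and $J\le1+2\log_2(\sigma/h)$. Hence
$$\Lambda\le C\min\big\{\log(2\sigma/h),\ (1/r-1/p)^{-1}\big\}.\tag{8}$$

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Additional Assumption

**Assumption 4.** For some $\rho\in(0,1]$, the directions $A_t^+w_t^x$ lie in $\mathbb X$ and satisfy
$$\|A_t^+w_t^x\|_p\le1,\qquad\sum_{t<T}\langle w_t^x,A_t^+w_t^x\rangle\ge\rho\sum_{t<T}\|w_t^x\|_q .$$

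This places no bound on the condition number of $A_t$.

**Lemma 2.** *Rule (4) satisfies Assumption 4 with $\rho=1$. Rule (5) satisfies it with $\rho=1-\sqrt\tau$.*

### 5.2 Useful Lemmas

Write $N(z;\omega)=G^x(z;\omega)-G^x(z)$. A bar denotes an average over $b$ independent samples.

**Lemma 3.** *Under Assumptions 2 and 3, let $L|z-z'|\le\ell$ and $D=N(z;\omega)-N(z';\omega)$. Then:*

- *(a) $\mathbb E\|\bar D\|_q\le4\ell\,b^{-1/p}$.*
- *(b) If $r>2$, then $\mathbb E\|\bar D\|_q\le4\ell^\theta\sigma^{1-\theta}b^{-1/2}$.*
- *(c) $\mathbb E\|\bar N(z)\|_q\le2\sigma\,b^{-1/\max(2,r')}$.*

*The same bounds hold for the noise of $G^y$ and $G^v$ in the Euclidean norm.*

For $p=\infty$, part (a) gains nothing from averaging. Part (b) is what makes variance reduction possible in that geometry.

**Lemma 4.** *Under Assumptions 1–4 and with the parameters of Section 4.2, for every $t$,*
$$\mathbb E\|w_t^x-G^x(z_t)\|_q,\quad\mathbb E\|w_t^y-G^y(z_t)\|,\quad\mathbb E\|w_t^v-G^v(z_t)\|\ \le\ 32h .$$
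*The algorithm makes at most $C(B+T\Lambda^3m^{1/q})$ evaluations of $G(\cdot\,;\omega)$.*

**Lemma 5.** *Let $u_t$ and $u_t^*$ lie in a closed convex set $\mathcal C$, and put $e_t=\|u_t-u_t^*\|$. Suppose that*
$$u_{t+1}=\mathcal P_{\mathcal C}(u_t-\lambda d_t/\|d_t\|),\qquad\|u_{t+1}^*-u_t^*\|\le\lambda/(2\kappa).$$
*If vectors $d_t^*$ satisfy $\langle d_t^*,u_t-u_t^*\rangle\ge\mu e_t^2$ and $\|d_t^*\|\le Le_t$, then*
$$\sum_{t<T}e_t\le\frac{\kappa e_0^2}\lambda+\frac{4\kappa}\mu\sum_{t<T}\|d_t-d_t^*\|+\frac94\kappa\lambda T .$$

### 5.3 Convergence Analysis of Tree-BiAdam Algorithm

Let $\Delta_1=\Delta+L\|y_0-y^*(x_0)\|^2+L\|v_0-v^*(x_0)\|^2$.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 with the parameters of Section 4.2 satisfies*
$$\mathbb E\|\nabla F(\hat x)\|_q\le\frac C\rho\Big(\frac{\kappa^3L\Delta_1}{hT}+\kappa^4h\Big).$$
*For $0<\epsilon\le\sigma$, take $h=c\rho\epsilon/\kappa^4$ and $T=\lceil C\kappa^7L\Delta_1/(\rho\epsilon)^2\rceil$. Then $\mathbb E\|\nabla F(\hat x)\|_q\le\epsilon$, and the number of evaluations is at most*
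$$C\Big[\Big(\frac\sigma h\Big)^{\max(2,r')}+T\Lambda^3\Big(\frac\sigma h\Big)^{r'/q}\Big].$$
*The constants are absolute. In particular, they do not depend on $\mathbb X$ or $n$.*

**Remark 1.** Let $p=\infty$ and fix the problem constants. By (8), the cost is $O(\epsilon^{-3-1/(r-1)})$ for finite $r$ and $O(\epsilon^{-3}\log^3(1/\epsilon))$ for $r=\infty$. Sub-Gaussian coordinates satisfy $\|N_i\|_{L^r}\le\sqrt r\,\sigma_i$ for every $r\ge2$. Choosing $r=2+\log(1/\epsilon)$ then gives $\tilde O(\epsilon^{-3})$ whenever $\sum_i\sigma_i$ is bounded.

### 5.4 Lower Bound and Optimality

We give the algorithm more power than sampling provides. The objective is an average of $m$ functions $f(\cdot\,;j)$. In each query, the algorithm chooses both $x$ and $j$ and receives $f(x;j)$ and $\nabla f(x;j)$. This covers random sampling, mini-batches and any reuse of samples.

**Theorem 2.** *Let $m\ge1$ be an integer and let $\epsilon^2m^{1/p}\le c\Delta L$. There is a dimension $d$, polynomial in $m$ and $\Delta L/\epsilon^2$, with the following property. For every randomized algorithm making at most*
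$$c\,m^{1/q}\Delta L/\epsilon^2$$
*queries, there is a single-level problem on $\mathbb R^d$ with $m$ components such that:*

- *(i) The gap is at most $\Delta$ and Assumption 2 holds with constant $L$. If $p=\infty$, then $\|\nabla f(x;j)-\nabla f(x';j)\|_1\le L\|x-x'\|_\infty$ for every $j$.*
- *(ii) Assumption 3 holds with $\Sigma=I/d$ and $\sigma=C\epsilon m^{1/r'}$. If $p=\infty$, so does (2).*
- *(iii) The output satisfies $\|\nabla F(\hat x)\|_q\ge2\epsilon$ with probability at least $9/10$.*

*The same lower bound holds for a $d\times d$ matrix variable in the Schatten norms.*

**Theorem 3.** *Let $\epsilon\le c\min\{\sigma,\Delta L/\sigma\}$. Consider single-level problems that satisfy Assumptions 1–3, in arbitrary dimension. The worst-case number of gradient evaluations needed to guarantee $\mathbb E\|\nabla F(\hat x)\|_q\le\epsilon$ is*
$$\Theta\Big(\frac{\Delta L}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{r'/q}\Big),$$
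*with constants depending only on $p$ and $r$. The exception is $r=p>2$, where our upper bound has an additional factor $\log^3(\sigma/\epsilon)$. For Problem (1) with fixed constants, the same bounds hold as orders in $\epsilon$.*

**Remark 2.** For $p=r=2$ this recovers the Euclidean exponent 3 [16], [21]. For $p=\infty$ and $r=2$ it gives $\Theta(\Delta L\sigma^2\epsilon^{-4})$. In that case $J=0$, so plain mini-batch sign descent is optimal.

**Remark 3.** Consider a single-level sum of $m$ functions with no noise bound. Use the exact average in step 1 and put $B=m$. Then only Lemma 3(a) is needed, and the cost is $O(m+m^{1/q}\Delta L/\epsilon^2)$. Theorem 2 matches this in its range of $\epsilon$. Thus the factor $\sqrt m$ of SPIDER becomes $m^{1-1/p}$, and at $p=\infty$ full gradients are optimal.

**Remark 4.** The noise in the lower bound can be placed entirely in the inner problem. The hard functions have the form $f(x;j)=U(x)+V_j(x)$. Take a scalar $y$, the deterministic outer objective $U(x)+y$, and
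$$g(x,y;j)=\tfrac12y^2-yV_j(x).$$
The hyperobjective is unchanged, and the proof of Theorem 2 allows the oracle to reveal $U$ and $V_j$ separately. In the setting of Theorem 3, $|V_j|\le\Delta$ and $\|\nabla V_j\|_q\le C\sigma$, so Assumptions 1–3 hold with constants independent of $\epsilon$ and $d$. As in hyper-cleaning, training sample $j$ touches only its own block of hyper-parameters.

### 5.5 Analysis of the STORM Estimator

VR-BiAdam uses a recursion of the form
$$w_t=\hat\nabla_t(x_t)+(1-\beta)\big(w_{t-1}-\hat\nabla_t(x_{t-1})\big).\tag{9}$$
Here $\hat\nabla_t$ is the average gradient over $b$ fresh samples, and $w_0$ is an independent unbiased estimate.

**Proposition 1.** *Let $p=r=\infty$ and $0<\eta\le1/2$. There is a single-level problem with $L=3$ and $\sigma=2$ such that, along the path $x_t=t\eta\mathbf 1$,*
$$\mathbb E\|w_t-\nabla F(x_t)\|_1\ge c\sqrt{\frac\beta b}+c\min\Big\{\frac\eta\beta,\sqrt{\frac\eta{\beta b}}\Big\}$$
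*for all $b\ge1$, $\beta\in(0,1]$ and $t\ge1/\beta$.*

**Remark 5.** An error of at most $\epsilon\le1$ therefore forces $\eta\le C\max\{b\epsilon^3,b^2\epsilon^4\}$. The number of samples per unit of path length is $b/\eta$. It is $\Omega(\epsilon^{-3})$ when $b\le1/\epsilon$, and $\Omega(\epsilon^{-5/2})$ for any $b$ when $\eta\le\epsilon$. The estimator of Lemma 4 needs only $\tilde O(\epsilon^{-2})$. This compares the two estimators. It is not a lower bound for every optimizer built on (9).

## 6 Conclusions

In the geometry of coordinate-wise and matrix learning rates, the value of variance reduction depends on how evenly the noise is spread. It gives no dimension-free gain under a variance bound alone, and it restores the exponent 3 under bounded noise. The optimal exponent in between is $3+1/(r-1)$, for bilevel and single-level problems alike.

We have not closed the logarithmic gap at $r=p>2$ or optimized the powers of $\kappa$. Unlike [1], we use mini-batches and do not constrain the outer variable. The results are theoretical, and we report no experiments.

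## Appendix A: Detailed Proofs

Besides Hölder's inequality and the operator monotonicity of $t^a$ for $0\le a\le1$, we use two facts about Schatten norms.

**Clarkson–McCarthy inequality [24].** For $1\le s\le2$,
$$\|X+Y\|_s^s+\|X-Y\|_s^s\le2\|X\|_s^s+2\|Y\|_s^s .$$

**Three-lines theorem [25, Theorem 2].** Let $H$ be a bounded continuous matrix function on the strip $0\le\operatorname{Re}u\le1$ that is holomorphic inside it. If $1\le s_0\le s_1\le\infty$, $0<\vartheta<1$ and $1/s=(1-\vartheta)/s_0+\vartheta/s_1$, then
$$\|H(\vartheta)\|_s\le\sup_t\|H(it)\|_{s_0}^{1-\vartheta}\ \sup_t\|H(1+it)\|_{s_1}^{\vartheta}.$$

### A.1 Proofs of the Lemmas

**Proof of Lemma 1.** By Jensen's inequality, the three components of $G(z)$ are $L$-Lipschitz. Strong convexity and $\nabla_yg(x,y^*(x))=0$ give
$$\mu\|y^*(x)-y^*(x')\|\le\|\nabla_yg(x',y^*(x))\|\le L\|x-x'\|_p .$$
Since $G^v(x,y^*(x),v^*(x))=0$, we similarly have
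$$\mu\|v^*(x)-v^*(x')\|\le\|G^v(x',y^*(x'),v^*(x))\|\le L(1+\kappa)\|x-x'\|_p .$$
By (3), $\nabla F$ has Lipschitz constant at most $L(1+\kappa+2\kappa^2)\le4\kappa^2L$. ∎

**Proof of Lemma 2.** Write $w=w_t^x$. For (4), take the compact singular value decomposition $w=USV^\top$. Then $A_t^+w=US^{q-1}V^\top/\|w\|_q^{q-1}$ when $w\ne0$. This matrix has $p$-norm one and inner product $\|w\|_q$ with $w$.

For (5), both $ww^\top$ and $\tau A_{t-1}^2$ are at most $A_t^2$. Hence
$$\|A_t^+w\|_\infty\le1,\qquad\|\sqrt\tau A_t^+A_{t-1}\|_\infty\le1,\qquad\operatorname{tr}A_t\ge\|w\|_1 .$$
It follows that
$$\langle w,A_t^+w\rangle=\operatorname{tr}A_t-\tau\operatorname{tr}(A_t^+A_{t-1}^2)\ge\operatorname{tr}A_t-\sqrt\tau\operatorname{tr}A_{t-1}.$$
Summing over $t$ proves the claim. ∎

**Proof of Lemma 3.** Let $1\le s\le2$. If $X$ is fixed and $Y$ is centered, then $\mathbb E\|X-Y\|_s^s\ge\|X\|_s^s$. The Clarkson–McCarthy inequality therefore gives $\mathbb E\|X+Y\|_s^s\le\|X\|_s^s+2\mathbb E\|Y\|_s^s$. Induction over independent copies of $Y$ yields
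$$\mathbb E\|\bar Y\|_s\le2b^{-(1-1/s)}\big(\mathbb E\|Y\|_s^2\big)^{1/2}.\tag{10}$$

Assumption 2 gives $\mathbb E\|D\|_q^2\le(2\ell)^2$, so (10) with $s=q$ proves (a). For (c), apply (10) to $\Sigma^{1/s-1/q}N$ with $s=\min(r,2)$, and use $\|\cdot\|_q\le\|\cdot\|_{s,\Sigma}\le\|\cdot\|_{r,\Sigma}$.

For (b), let $\Sigma_1$ and $\Sigma_2$ be the matrices of Assumption 3 at $z$ and $z'$. Put
$$a=1/q-1/r\in(0,1],\qquad S=(\Sigma_1^2+\Sigma_2^2)^{1/2},\qquad\Sigma=S/\operatorname{tr}S .$$
The trace of $S$ is the nuclear norm of $[\Sigma_1\ \ \Sigma_2]$, so it is at most 2. Operator monotonicity gives $\Sigma_i^{2a}\preceq S^{2a}$, and hence $\|S^{-a}\Sigma_i^a\|_\infty\le1$. Thus $\|\cdot\|_{r,\Sigma}\le2\|\cdot\|_{r,\Sigma_i}$ for both $i$, and
$$\mathbb E\|D\|_{r,\Sigma}^2\le(4\sigma)^2 .$$

Apply the three-lines theorem to $H(u)=\Sigma^{-au}D$ with $s_0=q$, $s_1=r$ and $\vartheta=1-\theta$. Imaginary powers of $\Sigma$ are unitary, and $a(1-\theta)=1/q-1/2$. We obtain
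$$\|D\|_{2,\Sigma}\le\|D\|_q^\theta\,\|D\|_{r,\Sigma}^{1-\theta}.$$
The norm $\|\cdot\|_{2,\Sigma}$ is Euclidean and dominates $\|\cdot\|_q$. Independence and Hölder's inequality now give
$$\mathbb E\|\bar D\|_q\le b^{-1/2}\big(\mathbb E\|D\|_{2,\Sigma}^2\big)^{1/2}\le b^{-1/2}(2\ell)^\theta(4\sigma)^{1-\theta}.$$

For $G^y$ and $G^v$, the averaged increment has expected norm at most $\min(\ell,2\sigma)b^{-1/2}$, and the averaged noise has expected norm at most $\sigma b^{-1/2}$. These imply all three bounds. ∎

**Proof of Lemma 4.** Every step satisfies $|z_{t+1}-z_t|\le\eta+2\lambda\le h/L$. A correction at level $j$ uses samples independent of its two endpoints. Lemma 3 therefore applies conditionally, with $\ell=2^jh=s_jm^{1/p}h$.

Passing from $t$ to $t-2^j$ clears the lowest nonzero binary digit of $t$. The error of $w_t$ is thus the sum of one error from step 1 and at most one correction error from each level. We bound their expected norms.

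- The error from step 1 contributes at most $2h$, by Lemma 3(c).
- A level with $s_j\le1$ contributes at most $4hs_j^{1-3/(2p)}\le4hs_j^{1/4}$, by Lemma 3(a). These terms sum to less than $26h$.
- For a level with $s_j>1$, use $\sigma=hm^{1/r'}$ and $\theta/p+(1-\theta)/r'=1/2$. Lemma 3(b) gives the bound
$$4h\,s_j^\theta m^{1/2}b_j^{-1/2}\le4h\Lambda^{-1}s_j^{-\nu}.$$
These terms sum to at most $4h$.

This proves the error bound.

Step 1 runs at most $1+T/2^J$ times and uses at most $2B+2Tm^{1/q}$ samples in total. Level $j$ runs at most $T/2^j$ times, and
$$\sum_j\frac{b_j}{2^j}\le2+m^{1/q}\Big(\sum_{s_j\le1}s_j^{1/2}+\Lambda^2\sum_{s_j>1}s_j^{-2\nu}\Big)\le C\Lambda^3m^{1/q}.$$
Each sample is evaluated at most twice. ∎

**Proof of Lemma 5.** Put $\delta_t=\|d_t-d_t^*\|$. If $e_t>0$, then $\|d_t^*\|\ge\mu e_t$ and
$$\Big\|\frac{d_t}{\|d_t\|}-\frac{d_t^*}{\|d_t^*\|}\Big\|\le\frac{2\delta_t}{\|d_t^*\|}.$$
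Hence $\langle d_t/\|d_t\|,\,u_t-u_t^*\rangle\ge e_t/\kappa-2\delta_t/\mu$. This also holds when $e_t=0$.

The projection is nonexpansive, so $\|u_{t+1}-u_t^*\|\le e_t+\lambda$ and
$$\|u_{t+1}-u_t^*\|^2\le e_t^2-\frac{2\lambda e_t}\kappa+\frac{4\lambda\delta_t}\mu+\lambda^2 .$$
Moving the target by at most $\lambda/(2\kappa)$ gives
$$e_{t+1}^2\le e_t^2-\frac{\lambda e_t}\kappa+\frac{4\lambda\delta_t}\mu+\frac94\lambda^2 .$$
Sum over $t$ and multiply by $\kappa/\lambda$. ∎

### A.2 Convergence Analysis of Tree-BiAdam Algorithm

**Proof of Theorem 1.** Put $Q=L\Delta_1/(hT)$. Let $E_y$, $E_v$ and $E_x$ be the averages over $t<T$ of
$$\mathbb E\|y_t-y^*(x_t)\|,\qquad\mathbb E\|v_t-v^*(x_t)\|,\qquad\mathbb E\|w_t^x-\nabla F(x_t)\|_q .$$
By Lemma 1, both targets $y^*(x_t)$ and $v^*(x_t)$ move by at most $2\kappa^2\eta=\lambda/(2\kappa)$ per step.

Apply Lemma 5 to $y_t$ with $d_t^*=G^y(z_t)$. Together with Lemma 4, it gives
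$$LE_y\le3\kappa Q+129\kappa^2h .$$
Next apply it to $v_t$ with $d_t^*=G^v(x_t,y^*(x_t),v_t)$. This vector differs from $G^v(z_t)$ by at most $L\|y_t-y^*(x_t)\|$, so
$$LE_v\le3\kappa Q+4\kappa^2(32h+LE_y)+\kappa h .$$
Using (3) and Lemma 4, we conclude that
$$E_x\le32h+LE_y+LE_v\le C(\kappa^3Q+\kappa^4h).\tag{11}$$

Lemma 1 and $\|A_t^+w_t^x\|_p\le1$ imply
$$F(x_{t+1})\le F(x_t)-\eta\langle w_t^x,A_t^+w_t^x\rangle+\eta\|w_t^x-\nabla F(x_t)\|_q+2\kappa^2L\eta^2 .$$
Sum over $t$, and apply Assumption 4 and the triangle inequality. This gives
$$\mathbb E\|\nabla F(\hat x)\|_q\le\frac1\rho\Big(\frac\Delta{\eta T}+2E_x+2\kappa^2L\eta\Big).$$
Substituting (6) and (11) proves the first claim. The count of evaluations follows from Lemma 4. ∎

### A.3 Proof of the Lower Bound

**Proof of Theorem 2.** We build $m$ independent chains of length $K$, such that a query to component $j$ advances only chain $j$, and by only one link.

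*Step 1: one chain and its front.* Fix a smooth nondecreasing function $\Gamma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put
$$\chi(s)=2+\arctan s,\qquad P(s)=\int_s^\infty\Gamma(-u-1)\,du .$$
For $a\in\mathbb R^K$, with $a_0=5$, define
$$\phi(a)=\sum_{k=1}^K\big[P(a_k)-\Gamma(a_{k-1}-4)\chi(a_k)\big].$$
Then $\phi(0)-\inf\phi\le4K$, and every summand is nonincreasing in each coordinate. If $k$ is the first index with $a_k<5$, then
$$\partial_k\phi(a)\le P'(a_k)-\chi'(a_k)\le-1/26.\tag{12}$$
Indeed, $\chi'\ge1/26$ on $[-2,5]$, and $P'=-1$ on $(-\infty,-2]$.

Let $M_k(a)$ be the maximum of $\langle\pi,a\rangle-\frac12\|\pi\|^2$ over probability vectors $\pi$ on $\{k,\dots,K\}$. The gradient of $M_k$ is the projection onto this simplex, so it is 1-Lipschitz and has $\ell_1$ norm one. Writing $a_{\max}=\max_{l\ge k}a_l$, we have $a_{\max}-\frac12\le M_k\le a_{\max}$. Coordinates at most $a_{\max}-1$ receive zero weight. Define
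$$\Theta_k(a)=1-\Gamma(M_k(a)-2),\qquad\psi(a)=-\sum_{k=1}^K\Theta_k(a)\Gamma(a_{k-1}-4)\chi(a_k).$$

The $k$th term of $\psi$ is supported in $\{a_{k-1}\ge4,\ \max_{l\ge k}a_l\le7/2\}$. These closed sets are pairwise disjoint, so at most one term is nonzero near any point. The Hessian of $\phi$ is tridiagonal with bounded entries. Hence, for an absolute constant $C_0\ge1$, both $\nabla\phi$ and $\nabla\psi$ are $C_0$-Lipschitz in the Euclidean norm, and
$$\|\nabla\phi\|_1\le C_0K,\qquad\|\nabla\psi\|_1\le C_0,\qquad|\psi|\le4.\tag{13}$$

Let $a^{[k]}$ be $a$ with the coordinates after $k$ set to zero. We claim that if $|a_l|<1$ for all $l>k$, then
$$(\phi-\psi)(a)=(\phi-\psi)(a^{[k]}),\qquad\psi(a)=\psi(a^{[k+1]}).\tag{14}$$
First, zeroing any of these small coordinates leaves every $\Theta_i$ unchanged. If $\max_{l\ge i}a_l\le2$, then $\Theta_i$ equals one before and after. Otherwise the small coordinates have zero weight in $M_i$ before and after.

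Next, for $i>k$ we have $\Theta_i=1$ and $P(a_i)=0$, so the $i$th terms of $\phi$ and $\psi$ cancel. Finally, for $i>k+1$ the $i$th term of $\psi$ vanishes, because $a_{i-1}<4$. This proves (14).

*Step 2: spreading the chain over many coordinates.* For a vector, let $|x|_s=(\operatorname{avg}_i|x_i|^s)^{1/s}$. For a function, let $\mathsf D$ denote its gradient multiplied by the dimension of its domain. Put
$$R_0=C_0K,\qquad R_1=104R_0^2,\qquad R=520R_1 .$$
Let $M$ be the least power of two that is at least $K+20(mK)^2R^2$. Take distinct rows $u_1,\dots,u_K\in\{\pm1\}^M$ of an $M\times M$ Hadamard matrix. For $x\in\mathbb R^M$, with entrywise operations, define
$$t=\tanh(x/R),\qquad a_k(x)=R\operatorname{avg}(u_kt),$$
$$\Phi(x)=\phi(a(x))+R_1R\operatorname{avg}\log\cosh(x/R),\qquad\Psi(x)=\psi(a(x)).$$
With $\gamma=\sum_k\partial_k\phi(a)\,u_k$, we have
$$\mathsf D\Phi=(1-t^2)\gamma+R_1t,\qquad\mathsf D\Psi=(1-t^2)\sum_k\partial_k\psi(a)\,u_k .$$
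By (13), $|\gamma|_\infty\le R_0$ and $|\mathsf D\Psi|_\infty\le C_0$.

Bessel's inequality gives $\|a(x)-a(x')\|\le|x-x'|_2$. By orthogonality of the rows, both $\mathsf D\Phi$ and $\mathsf D\Psi$ are therefore Lipschitz in $|\cdot|_2$, with constant at most $C_0+(2R_0+R_1)/R\le C_0+1$. Also $\Phi(0)-\inf\Phi\le4K$.

Suppose $a_K(x)<5$, and let $k$ be the first index with $a_k(x)<5$. By (12),
$$\operatorname{avg}(u_k\mathsf D\Phi)=\partial_k\phi-\operatorname{avg}(u_kt^2\gamma)+\frac{R_1a_k}R\le-\frac1{26}+R_0|t|_1+\frac1{104}.$$
The left side is at least $-|\mathsf D\Phi|_1$. The formula for $\mathsf D\Phi$ gives $R_1|t|_1\le|\mathsf D\Phi|_1+R_0$, so $R_0|t|_1\le|\mathsf D\Phi|_1+1/104$. Combining these bounds,
$$a_K(x)<5\quad\Longrightarrow\quad|\mathsf D\Phi(x)|_1\ge1/104.\tag{15}$$

*Step 3: the components.* Let $d=mM$, and split $x\in\mathbb R^d$ into blocks $x_1,\dots,x_m$. For each block, independently choose a uniformly random ordered $K$-tuple of distinct Hadamard rows. This defines $\Phi_l$ and $\Psi_l$. Put
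$$f_0(x;j)=\frac1m\sum_{l=1}^m(\Phi_l-\Psi_l)(x_l)+\Psi_j(x_j).\tag{16}$$
The average over $j$ is $F_0(x)=\frac1m\sum_l\Phi_l(x_l)$, whose gap from $x=0$ is at most $4K$.

As a function on $\mathbb R^d$, the last term of (16) has normalized gradient $m\,\mathsf D\Psi_j$ on block $j$ and zero elsewhere. Therefore, for every $j$,
$$|\mathsf Df_0(x;j)-\mathsf DF_0(x)|_r\le2C_0m^{1/r'}.\tag{17}$$
The same number bounds the $L^r$ norm of each coordinate of this noise when $j$ is uniform.

For $\delta=x-x'$, Step 2 and $q\le2$ give
$$|\mathsf Df_0(x;j)-\mathsf Df_0(x';j)|_q\le C|\delta|_2+Cm^{1/p}|\delta_j|_2.\tag{18}$$
Since $\mathbb E_j|\delta_j|_2^2=|\delta|_2^2\le|\delta|_p^2$, the root mean square of (18) is at most $C_1m^{1/p}|\delta|_p$ for an absolute constant $C_1$. When $p=\infty$, this bound holds for every $j$.

*Step 4: counting queries.* Fix the random seed of an algorithm that makes at most $mK/2$ queries. Allow each query $(x,j)$ to reveal both terms of (16) in an arbitrarily small neighborhood of $x$.

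Let $k_l$ be the number of earlier queries with index $l$, capped at $K$. Call a point *quiet* if, in every block $l$, it has $|a_k(x_l)|<1$ for all $k>k_l$. This is an open condition. By (14), the answer at a quiet point depends only on the first $k_l$ rows of each block $l$ and on one further row of block $j$.

Consider the simulated run in which every answer is computed from those rows alone, using the right sides of (14). Given the rows revealed so far in this run, each unrevealed row is uniform on a set of at least $M-K$ rows. By Parseval's identity, at most $R^2$ Hadamard rows $u$ satisfy $|R\operatorname{avg}(ut)|\ge1$ for a given $t\in[-1,1]^M$.

Each query point, and the output, therefore fails to be quiet with probability at most $mKR^2/(M-K)$. There are at most $2mK$ such points. By the choice of $M$, all of them are quiet with probability at least $9/10$. On this event, the real and simulated runs coincide.

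At the end, at least $m/2$ blocks have $k_l<K$. A quiet output has $a_K<1$ in each of them. By (15),
$$|\mathsf DF_0(\hat x)|_q\ge|\mathsf DF_0(\hat x)|_1\ge1/208.\tag{19}$$
Averaging over the seed shows that some fixed choice of rows gives (19) with probability at least $9/10$.

*Step 5: scaling.* Put
$$\alpha=416\epsilon,\qquad\beta=\frac{C_1\alpha m^{1/p}}L,\qquad K=\Big\lfloor\frac\Delta{4\alpha\beta}\Big\rfloor,\qquad f(x;j)=\alpha\beta f_0\Big(\frac{d^{1/p}x}\beta;j\Big).$$
The hypothesis on $\epsilon$ ensures $K\ge1$, and the gap is at most $\Delta$.

We have $\nabla f=\alpha d^{-1/q}\mathsf Df_0$ and $|d^{1/p}x|_p=\|x\|_p$. Also $\|d^{-1/q}u\|_{s,I/d}=|u|_s$ for every $s\ge q$. Thus (18), (17) and (19) give (i), (ii) and (iii), respectively. The query budget is
$$mK/2\ge c\,m^{1/q}\Delta L/\epsilon^2 .$$

For a matrix variable $X$, use $f(\operatorname{diag}X;j)$. Taking the diagonal does not increase a Schatten norm, and the gradients are diagonal matrices. All the bounds therefore carry over. ∎

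**Proof of Theorem 3.** For the upper bound, apply Theorem 1 with rule (4), so that $\kappa=\rho=1$ and $\Delta_1=\Delta$. Since $q\le r'\le p$, we have $\max(2,r')-r'/q\le1$. Therefore
$$B\le m^{1/q}\sigma/h\le Cm^{1/q}\Delta L/\epsilon^2,$$
and the additive term is absorbed. The factor $\Lambda$ equals one for $r\le2$ and is bounded by (8) otherwise.

For the lower bound, apply Theorem 2 with $m=\lfloor(\sigma/(C\epsilon))^{r'}\rfloor\ge1$. Its hypothesis holds because $m^{1/p}\le\sigma/\epsilon$. Conclusion (iii) implies $\mathbb E\|\nabla F(\hat x)\|_q>\epsilon$.

For Problem (1), Theorem 1 gives the upper bound. The lower bound holds because single-level problems are instances of (1). ∎

### A.4 Analysis of the STORM Estimator

**Proof of Proposition 1.** Let $S$ be a 2-periodic function of mean zero that alternates between the values $1$ and $-1$ through linear ramps of width $\eta$. Put $d=\lceil1/\eta\rceil$. Let $\xi_0$ be a random sign and $\xi_1,\dots,\xi_d$ be uniform on $[0,2]$, all independent. On $\mathbb R^{d+1}$, define
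$$f(x;\xi)=\xi_0x^{(0)}+\frac1d\sum_{i=1}^d\int_0^{x^{(i)}}S(s+\xi_i)\,ds .$$
Then $F=0$, and (2) holds with $r=\infty$ and $\sigma=2$.

We have $\mathbb E|S'(\xi_i)|=2$ and $\mathbb ES'(\xi_i)^2=4/\eta$. By independence of the coordinates,
$$\mathbb E\|\nabla f(x;\xi)-\nabla f(x';\xi)\|_1^2\le\Big(4+\frac4{\eta d}\Big)\|x-x'\|_\infty^2\le8\|x-x'\|_\infty^2 .$$

Let $Z$ be a sum of independent centered variables, each bounded by $a$, with total variance $V$. Then $\mathbb EZ^4\le3V^2+a^2V$, and Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{V^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac12\min\{\sqrt V,\ V/a\}.\tag{20}$$

Now unroll (9). The contribution of $w_0$ is independent and centered, so dropping it can only decrease the expected absolute error. For $t\ge1/\beta$, we have $\sum_{s<t}(1-\beta)^{2s}\ge c/\beta$.

In coordinate 0, the summands are bounded by $\beta/b$ and have total variance at least $c\beta/b$. By (20), this coordinate contributes at least $c\sqrt{\beta/b}$.

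In a coordinate $i\ge1$, multiplied by $d$, the summands have the form $(1-\beta)^sX/b$. Here $X$ is distributed as $S(\xi_i+\eta)-(1-\beta)S(\xi_i)$. Thus $|X|\le2$ and
$$\mathbb EX^2=\beta^2\,\mathbb ES(\xi_i)^2+(1-\beta)\,\mathbb E\big(S(\xi_i+\eta)-S(\xi_i)\big)^2\ge\frac{\beta^2}2+(1-\beta)\eta\ge\frac{3\eta}4 .$$
The first inequality uses that $[\xi_i,\xi_i+\eta]$ covers at least half of a ramp with probability $\eta$.

Apply (20) with $a=2/b$ and $V\ge c\eta/(\beta b)$, and sum over the $d$ coordinates. This gives the second term of the bound. ∎
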